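# A Short Proof for Convex Programs with a Polynomial Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kannan and Rademacher showed that the sum of a convex function and a polynomial $p$ of degree $d$ in $k$ variables can be minimized over a convex body $K$, to within $\epsilon$ times the range of $p$ on $K$ ($0<\epsilon\le 1$), by rounding $K$ and solving $(O(kd^2/\sqrt{\epsilon}))^k$ convex programs. We give a short, self-contained proof in their model, where convex subproblems are solved exactly. A small shift of the points at which $p$ is linearized makes the error analysis one-dimensional. The proof needs no multivariate Markov inequality and no isotropic position, and the rounding consists of $2k$ linear optimizations over $K$.

**Keywords:** nonlinear programming, approximation algorithms, polynomial optimization, Markov inequality

## 1 Introduction

We give a new proof of the following result of Kannan and Rademacher [4]. Let $K\subseteq\mathbb{R}^n$ be a convex body, $f$ a convex function, and $p$ a polynomial of degree $d\ge1$ that involves only $k$ of the variables. Write $\operatorname{range}_K(p)=\max_K p-\min_K p$. For $0<\epsilon\le1$, one can find $x\in K$ with

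$$f(x)+p(x)\le \min_K(f+p)+\epsilon\operatorname{range}_K(p) \tag{1}$$

in time

$$\left(O\left(\frac{kd^2}{\sqrt\epsilon}\right)\right)^k T(f,K)+\tilde T(K). \tag{2}$$

Here $T(f,K)$ is the cost of one convex subproblem (see Section 3) and $\tilde T(K)$ is the cost of rounding the projection of $K$ onto the variables of $p$. For $\epsilon\geq 1$, any minimizer of $f$ already satisfies (1).

The proof in [4] puts the projection in near-isotropic position, covers it with small cubes, and linearizes $p$ at the center of each cube. It relies on a randomized rounding algorithm and on bounds for the inner and outer radii of a near-isotropic body, both from [3]. It also relies on a multivariate Markov inequality [7, 9] to bound the Hessian of $p$.

Our proof uses none of these. We linearize $p$ at a point $y$ obtained by pulling the center of the cube slightly towards the middle of the body. The segment from any feasible point of the cube to $y$ is then a short initial piece of a much longer segment inside the body. On that segment $p$ is a polynomial in one variable with range at most $\operatorname{range}_K(p)$, and this alone bounds the error.

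Sections 2 and 3 contain the whole proof, with $\tilde T(K)$ the cost of $2k$ linear optimizations over $K$ and some linear algebra. For comparison, Section 4 recovers the result with the isotropic rounding of [4], and also for the unmodified algorithm of [4].

The pieces of the argument have precedents. Linearizing on a grid goes back to Vavasis [8] for quadratic $p$. The rounding procedure is that of Betke and Henk [1], who used it to estimate volumes. The one-variable estimate is a weak form of A. A. Markov's inequality, and the proof we include is the classical one (see [6]). For $f=0$, Piazzon and Vianello [5] obtain range-relative bounds by sampling on meshes. The closest argument we know is Hildebrand's [2, proof of Corollary 1.3], for mixed-integer polynomial optimization over polytopes in fixed dimension. He finds a grid point of the form $(1-t)x+tz$ with $z$ feasible and applies Markov's inequality along the segment to compare values of the polynomial. We use such segments to define the cells of the convex subproblems and to get a second order estimate on each cell.

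## 2 Preliminaries

A convex body is a compact convex set with nonempty interior. For $x\in\mathbb{R}^n$, let $\bar x\in\mathbb{R}^k$ be its projection onto the variables of $p$, and let $L=\{\bar x:x\in K\}$. We regard $p$ also as a polynomial on $\mathbb{R}^k$. An affine change of coordinates in $\mathbb{R}^k$ affects neither its degree nor its range on $L$. Let $Q=[-\frac12,\frac12]^k$.

We need coordinates in which $L$ contains $Q$ but does not contain too many grid points. The construction of [1] provides them.

**Lemma 1.** *With $2k$ linear optimizations over $K$, one can compute affine coordinates on $\mathbb{R}^k$ in which $Q\subseteq L$ and in which, for any $0<t\le1$, one can list a set $Y\supseteq L\cap t\mathbb{Z}^k$ of at most $(1+k/t)^k$ points.*

*Proof.* For $i=1,\dots,k$, choose a nonzero linear function $\ell_i$ on $\mathbb{R}^k$ that vanishes at $v_1,\dots,v_{i-1}$. Find a minimizer $a_i$ and a maximizer $b_i$ of $\ell_i$ on $L$, and put $v_i=(b_i-a_i)/k$. As $L$ has interior points, $\ell_i(v_i)>0$, and we scale $\ell_i$ so that $\ell_i(v_i)=1$. The interval $\ell_i(L)=[\ell_i(a_i),\ell_i(b_i)]$ then has length $k$.

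The matrix $(\ell_i(v_j))$ is triangular with unit diagonal, so the $v_j$ form a basis. Assign the coordinates $y=(y_1,\dots,y_k)$ to the point

$$\frac1k\sum_{j=1}^k\left(\frac{a_j+b_j}{2}+y_j(b_j-a_j)\right).$$

For $y\in Q$ this is an average of points of the segments $[a_j,b_j]$, so $Q\subseteq L$.

In these coordinates, $\ell_i$ equals $y_i$ plus an affine function of $y_{i+1},\dots,y_k$. Let $Y$ consist of the points of $t\mathbb{Z}^k$ at which every $\ell_i$ takes a value in $\ell_i(L)$. List them by choosing $y_k,y_{k-1},\dots,y_1$ in turn. Each coordinate is confined to an interval of length $k$, which leaves at most $1+k/t$ choices. $\square$

## 3 Optimizing a Perturbed Convex Program

Fix a convex body $K\subseteq\mathbb{R}^n$, a convex function $f:\mathbb{R}^n\to\mathbb{R}$, a polynomial $p$ of degree $d\ge1$ in $k$ of the variables, and $0<\epsilon\le1$. The problem is

$$\min_{x\in K}\ g(x),\qquad\text{where } g(x)=f(x)+p(\bar x). \tag{P}$$

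We work in the coordinates of Lemma 1, with grid spacing

$$t=\frac{\sqrt\epsilon}{3d^2}.$$

To each $y\in Y$ we attach a cell and an affine approximation of $p$:

$$K_y=\{x\in K:\ y\in(1-t)\bar x+tQ\},\qquad \phi_y(x)=p(y)+\nabla p(y)^T(\bar x-y).$$

The condition defining $K_y$ says that $\bar x$ lies in the cube of side $t/(1-t)$ centered at $y/(1-t)$. Thus $p$ is linearized at $1-t$ times the center of the cube.

**Algorithm 1**

1. Compute the coordinates and the list $Y$ of Lemma 1.
2. For each $y\in Y$ with $K_y\neq\emptyset$, find a minimizer $x_y$ of the convex function $f+\phi_y$ on $K_y$.
3. Return the point $x_y$ with the smallest value of $g$.

We count time as in [4]. Subproblems are solved exactly, and each cell is charged $T(f,K)$, the time to minimize $f$ over $K$. As in that paper, the charge is understood to allow for an added affine term and a cube constraint on $\bar x$, and to cover detecting an empty cell and evaluating $f$, $p$ and $\nabla p$. The time to compute the coordinates is $\tilde T(K)$.

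**Theorem 2.** *Algorithm 1 returns a point of $K$ that satisfies (1). It performs $2k$ linear optimizations over $K$ and solves at most $(1+3kd^2/\sqrt\epsilon)^k$ convex subproblems. In particular, it runs in time (2).*

*Proof.* The counts come from Lemma 1. Let $R=\operatorname{range}_K(p)$.

We first bound the error on a cell. If $x\in K_y$, then $y=(1-t)\bar x+tz$ for some $z\in Q\subseteq L$. The segment $[\bar x,z]$ lies in $L$, so the polynomial

$$u(\tau)=p\big((1-\tau)\bar x+\tau z\big)$$

has degree at most $d$ and range at most $R$ on $[0,1]$. We have $p(\bar x)=u(0)$ and, since $\bar x-y=-t(z-\bar x)$, also $\phi_y(x)=u(t)-tu'(t)$. Taylor's theorem and Lemma 3 below give

$$|p(\bar x)-\phi_y(x)|\le\frac{t^2}{2}\max_{[0,1]}|u''|\le4d^4t^2R\le\frac{\epsilon R}{2}. \tag{3}$$

Now let $x^*$ be optimal for (P), and let $y$ be a point of $t\mathbb{Z}^k$ nearest to $(1-t)\bar x^*$. Then $y\in(1-t)\bar x^*+tQ\subseteq L$, so $y\in Y$ and $x^*\in K_y$. Using (3) at $x_y$ and at $x^*$,

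$$g(x_y)\le f(x_y)+\phi_y(x_y)+\frac{\epsilon R}2\le f(x^*)+\phi_y(x^*)+\frac{\epsilon R}2\le g(x^*)+\epsilon R. \tag{4}$$

The point returned is at least as good as $x_y$. $\square$

It remains to prove the one-variable estimate.

**Lemma 3.** *Let $u$ be a real polynomial in one variable, of degree at most $d$ and with range at most $R$ on $[0,1]$. Then $|u'(0)|\le d^2R$, and $|u''|\le8d^4R$ on $[0,1]$.*

*Proof.* Let $q$ be the Chebyshev polynomial of degree $d$ on $[0,1]$, defined by $q\big(\frac{1-\cos\theta}2\big)=\cos d\theta$. It satisfies $q'(0)=-2d^2$, and $q(\tau_j)=(-1)^j$ at the points $0=\tau_0<\dots<\tau_d=1$ given by $\theta=j\pi/d$. Differentiating the Lagrange interpolation formula for these points gives

$$u'(0)=\sum_{j=0}^d w_ju(\tau_j),\qquad w_0=-\sum_{i=1}^d\frac1{\tau_i},\qquad w_j=\frac1{\tau_j}\prod_{i\ne0,j}\frac{\tau_i}{\tau_i-\tau_j}\quad(j\ge1).$$

The sign of $w_j$ is $(-1)^{j+1}$, so the same formula applied to $q$ shows that $\sum_j|w_j|=-q'(0)=2d^2$. After subtracting a constant from $u$ we have $|u|\le R/2$ on $[0,1]$. Hence $|u'(0)|\le d^2R$.

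Every $\tau\in[0,1]$ is at distance at least $1/2$ from one endpoint of $[0,1]$. Rescaling the bound just proved to the interval from $\tau$ to that endpoint gives $|u'(\tau)|\le2d^2R$. So $u'$ has range at most $4d^2R$, and the same inequality applied to $u'$ gives $|u''(\tau)|\le8d^4R$. $\square$

## 4 Discussion

Algorithm 1 differs from the algorithm of [4] in the rounding and in the points of linearization. We now check that the result survives if either the first change or both are undone. Theorem 2 does not depend on this section.

In [4], $\tilde T(K)$ is the time to put $L$ in $1/4$-nearly isotropic position. This means that the uniform distribution on $L$ has a mean of norm at most $1/4$ and a covariance matrix with eigenvalues in $[3/4,5/4]$. By [3, Corollary 5.2], such a body satisfies

$$\tfrac12B_k\subseteq L\subseteq\tfrac32(k+1)B_k, \tag{5}$$

where $B_k$ is the Euclidean unit ball. For $0<s\le1/\sqrt k$, let $\mathcal C_s$ be the family of cubes $y+sQ$, with $y\in s\mathbb{Z}^k$, that meet the outer ball. These cubes have disjoint interiors and lie in a ball of radius $O(k)$, whose volume is $(O(\sqrt k))^k$. Therefore

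$$|\mathcal C_s|\le\big(O(\sqrt k)/s\big)^k. \tag{6}$$

This rounding can replace Lemma 1. Let $Y$ be the set of centers of the cubes in $\mathcal C_{t/\sqrt k}$, and dilate everything by $\sqrt k$. Then $Q\subseteq L$, $Y\supseteq L\cap t\mathbb{Z}^k$ and $|Y|\le(O(k/t))^k$. The proof of Theorem 2 now gives (1) and (2) with $\tilde T(K)$ exactly as in [4].

The algorithm of [4] itself works in the position (5), uses the cubes of $\mathcal C_s$ with $s=\frac{\pi}{8d^2}\sqrt{\epsilon/k}$, and carries out Steps 2 and 3 with $p$ linearized at their centers. A center may fall outside $L$, where a bound on the Hessian over $L$ does not apply. Expanding around the feasible point handles this case too.

**Proposition 4.** *For $0<\epsilon\le1$, the algorithm of [4] satisfies (1) and (2), where $\tilde T(K)$ is the time to put $L$ in $1/4$-nearly isotropic position.*

*Proof.* The time bound follows from (6). Let $x\in K$ have $\bar x$ in the cube centered at $y$. Write $y=\bar x+\lambda h$ with $\lambda=s\sqrt k$ and $\|h\|\le1/2$, so that $\pm h\in L$. Let $D=h^T\nabla$.

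For any $z\in L$ and any polynomial $q$ of degree at most $d$, Lemma 3 on the segments from $z$ to $\pm h$ gives

$$|\nabla q(z)^T(\pm h-z)|\le d^2\operatorname{range}_L(q).$$

Taking half the difference of the two inner products, we get $|Dq|\le d^2\operatorname{range}_L(q)$ on $L$. By induction, $|D^mp|\le(2d^2)^mR/2$ on $L$ for all $m\ge1$, where $R=\operatorname{range}_K(p)$.

Put $u(\tau)=p(\bar x+\tau h)$, so that $u^{(m)}(0)=D^mp(\bar x)$. Since $2d^2\lambda=\pi\sqrt\epsilon/4\le1$ and $\sum_{m\ge2}(m-1)/m!=1$, expanding $u$ at $0$ gives

$$|p(\bar x)-\phi_y(x)|=|u(0)-u(\lambda)+\lambda u'(\lambda)|\le\frac R2\sum_{m\ge2}\frac{m-1}{m!}(2d^2\lambda)^m\le\frac{\pi^2}{32}\,\epsilon R\le\frac{\epsilon R}{2}.$$

The cubes cover $L$, so (4) applies to a cube that contains $\bar x^*$. $\square$

Kannan and Rademacher ask which other perturbations can be handled. The proof of Theorem 2 uses only one property of $p$: along every segment in $L$, parametrized by $[0,1]$, its second derivative is at most $8d^4\operatorname{range}_K(p)$ in absolute value. Any twice continuously differentiable function with this property, for some known constant $M\ge1$ in place of $8d^4$, can be treated in the same way with $t=\frac12\sqrt{\epsilon/M}$, given access to its values and gradients.
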